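# Learning Oscillations: An Elementary Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the adaptive rule by which Weiß [15] trains a recurrent neural network to follow a periodic signal produced by a network of the same structure. His main theorem says that the state error tends to zero, that state and weights converge exponentially under a linear independence condition, and that the weights approach an affine subspace otherwise. We derive all three statements from one lemma on a single neuron, which is proved by integrating the error equations over one period. No theorem of stability theory or adaptive control is used.

The proof gives more than the original statement: without any independence condition the state error decays exponentially and the weights converge exponentially to a single vector. We also show that a sign condition on the decay constant, tacit in [15], cannot be omitted.

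## 1 Introduction

Doya and Yoshizawa [3] modelled the memorization of a periodic motion by a recurrent network that is driven by the desired signal and changes its weights until its output agrees with that signal. Reinke [10] treated a linear version by methods of adaptive control. Weiß [15] carried this approach over to sigmoidal networks in which a chain of hidden neurons feeds an output neuron with adjustable weights. The convergence of his rule is Theorem 3.3 of [15]. The closest later work is that of Townley et al. [13], who obtain exponential parameter convergence for a class of such networks with three nodes and partial convergence in general.

The proof in [15] has several layers. It establishes exponential stability of a time-varying linear system and solves a constrained Lyapunov differential equation. Tracking then comes from Barbalat's lemma or the invariance principle. Exponential convergence comes from the theorem of Morgan and Narendra [8], after persistency of excitation (PE) has been transferred from the reference network to the learner by means of autocovariances [2]. The degenerate case needs the partial convergence theorem of [12]. The Morgan–Narendra step has alternatives, namely observability arguments [1] and strict Lyapunov functions [5, 6, 11, 14], but these presuppose PE and replace only part of the proof.

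Here all these layers are replaced by Lemma 3.1. Apart from calculus, its proof uses only the Cauchy–Schwarz inequality and the equivalence of norms in finite dimension. Section 2 fixes the model. Section 3 contains the whole convergence proof and says which ideas are borrowed. The equivalence of linear independence and PE, which is part of the statement in [15] but is not needed for convergence, is proved in Section 4. Section 5 concerns the sign conditions.

## 2 Problem Formulation

Let $\tau,\alpha\in\mathbb R$, let the activation function $\sigma$ act componentwise on vectors, and put

$$g(r)=\tau r+\alpha\sigma(r).$$

A state $x=(\underline x,y)\in\mathbb R^{n+1}$ consists of hidden neurons $\underline x=(x_1,\dots,x_n)$ and an output $y$. Written in components, the reference network of [15] is

$$
\begin{aligned}
\dot x_i^\star&=-g(x_i^\star)+\sigma(x_{i+1}^\star), && 1\le i<n,\\
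\dot x_n^\star&=-g(x_n^\star)+\sigma(y^\star),\\
\dot y^\star&=-g(y^\star)+w^{\star\top}\sigma(\underline x^\star),
\end{aligned}\tag{1}
$$

with unknown constant weights $w^\star\in\mathbb R^n$. The learning network has weights $w(t)$ and is driven by $y^\star$:

$$
\begin{aligned}
\dot x_i&=-g(x_i)+\sigma(x_{i+1}), && 1\le i<n,\\
\dot x_n&=-g(x_n)+\sigma(y^\star),\\
\dot y&=-g(y)+w^{\top}\sigma(\underline x).
\end{aligned}\tag{2}
$$

We work under

**Assumption 2.1** *The function $\sigma\in C^1(\mathbb R)$ has a bounded derivative, and $g'(r)=\tau+\alpha\sigma'(r)>0$ for all $r\in\mathbb R$.*

**Remark 2.2** *In [15] the function $\sigma$ is throughout odd and bounded with positive bounded derivative, and Theorem 3.3 there requires $\tau>-\alpha\|\sigma'\|_\infty$. Its proof also takes $\tau>0$ for granted. These conditions imply Assumption 2.1:*

- *If $\alpha\le0$, then $g'\ge\tau+\alpha\|\sigma'\|_\infty>0$.*
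- *If $\alpha>0$ and $\tau\ge0$, then $g'\ge\alpha\sigma'>0$.*

*The only other case allowed by the printed inequality is $\tau<0<\alpha$, and there the conclusion is false (Section 5).*

We write $|\cdot|$ for the Euclidean norm. A function on $[0,\infty)$ is called *exponentially small* if it is continuous and is $O(e^{-\mu t})$ for some $\mu>0$. Constants implied by $O(\cdot)$ may depend on the solution considered, but never on time or on the choice of a time interval.

## 3 Learning Rule

The rule of [15] is

$$\dot w=-(y-y^\star)\,Q\,\sigma(\underline x),\tag{3}$$

where $Q$ is any symmetric positive definite matrix. We first study a single neuron. In the lemma, $\xi$ stands for its reference state, $z$ for its state error, $p$ for its weight error and $\psi$ for its input.

**Lemma 3.1** *Let $g\in C^1(\mathbb R)$ with $g'>0$. Let $\xi:[0,\infty)\to\mathbb R$ be continuous and bounded, and let $\phi:[0,\infty)\to\mathbb R^n$ be continuous with period $T>0$. Suppose that $(z,p):[0,\infty)\to\mathbb R\times\mathbb R^n$ solves*

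$$\dot z=g(\xi)-g(\xi+z)+p^\top\psi+d,\qquad \dot p=-z\psi,\tag{4}$$

*where $d$ and $\psi-\phi$ are exponentially small. Then there is a vector $p_\infty$, orthogonal to all values of $\phi$, such that $z$ and $p-p_\infty$ are exponentially small.*

**Proof:** *Boundedness.* Write $g(\xi+z)-g(\xi)=az$ with $a=\int_0^1g'(\xi+uz)\,du>0$. The function $\rho=(1+z^2+|p|^2)^{1/2}$ satisfies

$$\rho\dot\rho=-az^2+zd\le\rho|d|.$$

Since $d$ is integrable, $z$ and $p$ are bounded. So $g'$ is evaluated on a compact interval only. Hence $a$ is bounded and $a\ge\kappa$ for some constant $\kappa>0$.

*Energy.* Fix $\mu>0$ such that $d$ and $\psi-\phi$ are $O(e^{-\mu t})$. Let $S$ be the span of the values of $\phi$, and let $q$ be the orthogonal projection of $p$ onto $S$. As $\phi(t)\in S$ and $p^\top\phi=q^\top\phi$, we get

$$\dot z=-az+q^\top\phi+O(e^{-\mu t}),\qquad \dot q=-z\phi+O(e^{-\mu t}).\tag{5}$$

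Thus $\frac{d}{dt}(z^2+|q|^2)\le-2\kappa z^2+O(e^{-\mu t})$. For a sufficiently large constant $M>0$ it follows that

$$\dot V\le-2\kappa h^2,\qquad\text{where}\quad V=z^2+|q|^2+Me^{-\mu t},\quad h=(z^2+e^{-\mu t})^{1/2}.\tag{6}$$

*One period.* For an integer $k\ge0$ put $t_k=kT$ and $H_k=\int_{t_k}^{t_{k+1}}h\,dt$. Since $|z|\le h$ and $e^{-\mu t}\le h$, (5) gives

$$\dot q=O(h),\qquad \dot z=q^\top\phi+O(h).$$

The first relation yields $q=q(t_k)+O(H_k)$ on $[t_k,t_{k+1}]$. Insert this into the second and integrate. With $\Phi(s)=\int_0^s\phi\,dt$, periodicity gives

$$z(t_k+s)=z(t_k)+q(t_k)^\top\Phi(s)+O(H_k),\qquad 0\le s\le T.\tag{7}$$

Because $\int_0^T|z(t_k+s)|\,ds\le H_k$, we conclude that

$$N\big(z(t_k),q(t_k)\big)=O(H_k),\qquad\text{where}\quad N(\zeta,v)=\int_0^T|\zeta+v^\top\Phi(s)|\,ds.\tag{8}$$

The seminorm $N$ is a norm on $\mathbb R\times S$. Indeed, if $\zeta+v^\top\Phi$ vanishes on $[0,T]$, then $s=0$ gives $\zeta=0$, and differentiation gives $v\perp S$, so $v=0$.

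By equivalence of norms, $z(t_k)$ and $q(t_k)$ are $O(H_k)$. Also $H_k\ge Te^{-\mu(t_k+T)/2}$. Therefore $V(t_k)=O(H_k^2)$. On the other hand, the Cauchy–Schwarz inequality and (6) give

$$H_k^2\le T\int_{t_k}^{t_{k+1}}h^2\,dt\le\frac{T}{2\kappa}\big(V(t_k)-V(t_{k+1})\big).$$

So there is a constant $C>1$ with $V(t_k)\le C\,(V(t_k)-V(t_{k+1}))$ for all $k$, that is,

$$V(t_{k+1})\le(1-1/C)\,V(t_k).\tag{9}$$

As $V$ is nonincreasing, it is exponentially small. Then so are $z$, $q$ and $\dot p=-z\psi$. Hence $p$ converges exponentially to a limit $p_\infty$, whose projection onto $S$ is $\lim q=0$. $\circ$

The main theorem follows by applying the lemma to each neuron in turn.

**Theorem 3.2** *Let Assumption 2.1 hold and let $x^\star$ be a periodic solution of (1). For all $x(0)$ and $w(0)$ the system (2), (3) has a unique solution on $[0,\infty)$, and there is a vector*

$$w_\infty\in w^\star+\{\sigma(\underline x^\star(t)):t\in\mathbb R\}^\perp\tag{10}$$

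*such that $x-x^\star$ and $w-w_\infty$ are exponentially small. In particular $y-y^\star\to0$. If $\sigma(x_1^\star),\dots,\sigma(x_n^\star)$ are linearly independent, then $w_\infty=w^\star$.*

**Proof:** The equations for $\underline x$ contain neither $y$ nor $w$ and are globally Lipschitz in $\underline x$. Given $\underline x$, the remaining equations are globally Lipschitz in $(y,w)$, uniformly on bounded time intervals. This gives existence and uniqueness.

The errors $e_i=x_i-x_i^\star$ of the hidden neurons satisfy

$$\dot e_i=g(x_i^\star)-g(x_i^\star+e_i)+d_i,$$

with $d_n=0$ and $d_i=\sigma(x_{i+1})-\sigma(x_{i+1}^\star)=O(|e_{i+1}|)$ for $i<n$. Lemma 3.1 with $p=\phi=\psi=0$ shows successively that $e_n,e_{n-1},\dots,e_1$ are exponentially small. Hence so is $\Delta=\sigma(\underline x)-\sigma(\underline x^\star)$.

For the output neuron put $\xi=y^\star$, $z=y-y^\star$ and

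$$p=Q^{-1/2}(w-w^\star),\quad \psi=Q^{1/2}\sigma(\underline x),\quad \phi=Q^{1/2}\sigma(\underline x^\star),\quad d=w^{\star\top}\Delta .$$

Then (1)–(3) give (4), and both $d$ and $\psi-\phi=Q^{1/2}\Delta$ are exponentially small. By the lemma, $y-y^\star$ and $w-w_\infty$ are exponentially small, where $w_\infty=w^\star+Q^{1/2}p_\infty$. Moreover

$$(w_\infty-w^\star)^\top\sigma(\underline x^\star)=p_\infty^\top\phi=0,$$

which is (10). Under linear independence this identity forces $w_\infty=w^\star$. $\circ$

Together with Remark 2.2 and Lemma 4.2, this contains every assertion of [15, Theorem 3.3].

**Remark 3.3** *The exponent of convergence can be chosen independently of $x(0)$ and $w(0)$. Once Lemma 3.1 is known, move the time origin to a multiple of $T$ so late that $|z|,|q|\le1$ and both remainders in (5) are at most $e^{-\mu t}$ in the new time. Repeating the proof gives constants $\kappa$, $M$ and $C$ that depend only on $g$, $\|\xi\|_\infty$, $\phi$, $T$ and $\mu$. Now follow the $n+1$ applications of the lemma, starting with $\mu=1$.*

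**Remark 3.4** *The chain structure served only to make $\Delta$ exponentially small. The treatment of the output neuron therefore applies to any hidden layer whose error decays exponentially, as in the setting of [15, Theorem 3.5].*

### 3.1 Relation to Earlier Proofs

Several ingredients are classical.

- The cancellation of the cross terms in $z^2+|p|^2$ is the standard Lyapunov design behind (3), used in [10, 15].
- Estimating the hidden neurons one after another goes back to Lemma 3.1 of [15]. We recall it also from [13], whose proof we have not compared line by line.
- Showing that a fixed fraction of the energy is lost on each time window is the scheme of Anderson [1], and (8) is an observability estimate in his sense.
- Freezing the parameter error on the window follows Narendra and Annaswamy's treatment of $\dot p=-\phi\phi^\top p$ in [9, Theorem 2.16]. Both window arguments are reproduced for that equation in [4, Section 3.1].
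- Restriction to the excited subspace underlies partial convergence [2, 12] and the PE decomposition of Mejia Uzeda and Broucke [7].

The simplification comes from how these are combined. Working with one neuron at a time makes the damping a scalar, so no Lyapunov equation has to be solved. Projecting at the outset makes tracking, exponential convergence and partial convergence a single statement. Absorbing all transients into $V$ replaces the learner's signal by the periodic one, so no excitation property has to be transferred.

Finally, (7) puts the nonlinear damping into the remainder, so one fixed norm $N$ serves for every period. This takes the place of the transition matrices and the output injection theorem in the observability approach, and of the auxiliary time-dependent terms of a strict Lyapunov function. The lemma uses no derivative of $\phi$ and no excitation constants.

## 4 Linear Independence Condition

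It remains to identify the independence condition of Theorem 3.2 with PE.

**Definition 4.1 (persistently exciting)** *A bounded continuous function $f:[0,\infty)\to\mathbb R^n$ is PE if there are $T_0,\delta,\epsilon>0$ with the following property. For every sufficiently large $t$ and every unit vector $v$ there is $t'\in[t,t+T_0]$ such that*

$$\Big|\int_{t'}^{t'+\delta}v^\top f(s)\,ds\Big|\ge\epsilon.\tag{11}$$

This is Definition 5.5 of [15], read as usual with $t'$ allowed to depend on $v$. Admitting complex $v$ changes nothing below.

**Lemma 4.2** *A continuous $T$-periodic function $f$ is PE iff its components are linearly independent. In particular this holds for $f=\sigma(\underline x^\star)$.*

**Proof:** If $v^\top f\equiv0$ for a unit vector $v$, then (11) fails. If the components are independent, then $v\mapsto\max_s|v^\top f(s)|$ is a norm, so on the unit sphere it is at least $2m$ for some $m>0$. By uniform continuity choose $\delta>0$ with $|f(s)-f(s')|\le m$ for $|s-s'|\le\delta$. Given $t$ and $v$, let $t'\in[t,t+T]$ be a point where the maximum is attained. The left side of (11) is then at least $2m\delta-m\delta=m\delta$. $\circ$

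## 5 Sign Conditions

We show that the case left out in Remark 2.2 cannot be included. Let $\sigma$ be bounded and $\tau<0$. By (2),

$$\dot x_n\ge|\tau|\,x_n-(|\alpha|+1)\|\sigma\|_\infty .$$

So $x_n\to\infty$ whenever $x_n(0)$ is large, for every periodic reference solution and every learning rule. The following example shows that periodic reference solutions do occur in this range.

**Example 5.1** *Let $n=2$, $\tau+\alpha=1$ and $w^\star=(-4,2)^\top$. Let $\sigma\in C^1(\mathbb R)$ be odd and bounded with bounded derivative, and let $\sigma(r)=r$ for $|r|\le1$. In the cube $[-1,1]^3$ system (1) reads*

$$\dot x_1^\star=-x_1^\star+x_2^\star,\qquad \dot x_2^\star=-x_2^\star+y^\star,\qquad \dot y^\star=-y^\star-4x_1^\star+2x_2^\star .$$

*It has the periodic solution*

$$x^\star(t)=\tfrac12\,(\cos t,\ \cos t-\sin t,\ -2\sin t),$$

*which stays in the cube. Take $\tau=-1$, $\alpha=2$ and $0<\sigma'\le1$. Then $\tau>-\alpha\|\sigma'\|_\infty$, but the state error is unbounded for large $x_2(0)$.*

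*The same solution shows that the standing assumption $\sigma'>0$ of [15], which is not repeated in Theorem 3.3 there, cannot simply be dropped. Take $\tau=\alpha=\frac12$ and $\sigma(2)=-6$. At $x_2=2$ we have $\dot x_2=2+\sigma(y^\star)\ge1$. So $x_2(0)>2$ implies $x_2(t)>2$ for all $t\ge0$, whereas $|x_2^\star|\le1$.*

## 6 Conclusions

The convergence theorem of [15] follows from one estimate for one neuron over one period. Convergence is exponential whether or not the reference signal is PE, and linear independence serves only to identify the limit of the weights with $w^\star$. Neither oddness nor boundedness of $\sigma$ is needed, nor stability of the reference orbit. We have not addressed the separate question raised in [15] of whether the independence condition holds for every nontrivial periodic solution of (1).
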